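# The critical modulus of continuity for selections of the ε-subdifferential of a norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the subdifferential of the norm of a Banach space has a uniformly continuous selection on the unit sphere, then the space is superreflexive, whatever the modulus of continuity. We determine what remains of this fact when the subdifferential is enlarged. Let $\omega$ be a nondecreasing modulus. We prove that the existence, for some $\varepsilon<1$, of a selection of the $\varepsilon$-subdifferential of the norm on the unit sphere with modulus $O(\omega)$ forces reflexivity if and only if
$$\liminf_{t\downarrow0}\frac{\omega(t)}{t\sqrt{\log(1/t)}}=0,$$
and that it then forces superreflexivity. The main step is the construction of a nonreflexive space on which the critical modulus is attained. We also construct, for each $\beta\in(0,1]$, a space which has Lipschitz selections for every $\varepsilon>0$ but no equivalent norm with $\beta$-Hölder derivative on its sphere.

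## 1. *Introduction*

Let $f$ be a continuous convex function on a real Banach space $X$, and let $\sigma$ satisfy
$$\sigma(x)\in\partial f(x).\tag{1.1}$$
Continuity of $\sigma$ implies Fréchet differentiability of $f$; see Asplund and Rockafellar [**1**]. Jourani, Thibault and Zagrodny [**9**, Theorem 4.2] proved, for a large class of nonconvex functions, that a selection with modulus $\omega$ makes $f$ of class $\mathcal C^{1,\omega(\cdot)}$. When $f$ is the norm, a uniformly continuous selection on the unit sphere $S_X$ makes $X$ uniformly smooth (see [**10**, Appendix]), hence superreflexive.

The proofs in [**9**] rest on enlarged inclusions. Remark 4.2 of that paper raises questions about functions whose subdifferential lies in the enlargement
$$S_\varepsilon(f)=\{(x,x^*):\langle x^*-y^*,x-y\rangle\ge-\varepsilon\ \text{ for all }(y,y^*)\in\operatorname{gph}\partial f\}.$$
We study the selection problem for this enlargement. For a norm, it coincides with the graph of the $\varepsilon$-subdifferential, and (1.1) becomes
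$$\|\sigma(x)\|\le1,\qquad\langle\sigma(x),x\rangle\ge1-\varepsilon\qquad\text{for all }x\in S_X.\tag{1.2}$$
Does the regularity of such a mapping still force smoothness of the space, at least after renorming?

The classical tools do not decide this. A bump function with uniformly continuous derivative forces superreflexivity [**4**, Chapter V], but a solution of (1.2) need not be a derivative. An argument going back to Fortet and Mourier [**5**] deduces nontrivial type from a Hölder selection. However, there are nonreflexive spaces of type 2, by James [**8**] and Pisier and Xu [**15**]. For the stronger notion of Markov type, superreflexivity was obtained recently in [**12**].

Our main result answers the question for every modulus. By a *modulus* we mean a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$. We say that $X$ has an *$\omega$-selection* if, for some $\varepsilon\in(0,1)$ and $C>0$, there is $\sigma:S_X\to X^*$ satisfying (1.2) and
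$$\|\sigma(x)-\sigma(y)\|\le C\omega(\|x-y\|).$$

**Theorem 1.1.** *For a modulus $\omega$, the following are equivalent:*

(a) $\displaystyle\liminf_{t\downarrow0}\frac{\omega(t)}{t\sqrt{\log(1/t)}}=0$;

(b) *every Banach space with an $\omega$-selection is superreflexive;*

(c) *every Banach space with an $\omega$-selection is reflexive.*

By Pisier's renorming theorem [**14**], the spaces in (b) have an equivalent norm with Hölder derivative. Our second result shows that no particular exponent can be guaranteed.

**Theorem 1.2.** *For each $\beta\in(0,1]$ there is a separable Banach space on which (1.2) has a Lipschitz solution for every $\varepsilon>0$, but which has no equivalent norm whose derivative is $\beta$-Hölder on its sphere.*

Several ingredients have classical sources. The proof of (a)$\Rightarrow$(b) applies Ramsey's theorem to James sequences, in the tradition of [**2**, **3**], and tests a triangular matrix against the Hilbert matrix, as in [**11**]. The space used for (c)$\Rightarrow$(a) is modelled on the Pisier–Xu spaces [**15**]. Their norms are built from the least variation of a uniform approximant at each scale, that is, from the truncated variation (see [**6**]). We use instead the length in $\ell_2$ of all the approximants taken together.

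Section 2 collects preliminary facts, and Section 3 proves (a)$\Rightarrow$(b). The nonreflexive space is studied in Section 4, and its selection is built in Section 5. Section 6 proves Theorem 1.2.

## 2. *Preliminaries*

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The constants depend only on $\varepsilon$ in Sections 2 and 3. They are absolute in Sections 4 and 5.

We use the following theorem of James [**7**]; see also [**14**]. If $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N\in\mathbb B_X$ and $x_1^*,\dots,x_N^*\in\mathbb B_{X^*}$ such that
$$\langle x_k^*,x_i\rangle=\tfrac12\ \text{ if }k\le i,\qquad\langle x_k^*,x_i\rangle=0\ \text{ if }k>i.\tag{2.1}$$
We also use Hilbert's inequality: the matrix $H_{ij}=1/(i-j)$, $H_{ii}=0$, has norm at most $\pi$ on $\ell_2^n$.

**Lemma 2.1.** *Let $\sigma$ satisfy (1.2) with $\varepsilon<1$, and let $\|\sigma(x)-\sigma(y)\|\le\omega(\|x-y\|)$ on $S_X$. Extend $\sigma$ to $X$ by positive homogeneity. Fix $\delta>0$ and put $L=1+\omega(\delta)/\delta$. Then*
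$$\|\sigma(x)-\sigma(y)\|\le9L\bigl(\|x-y\|+\delta\min\{\|x\|,\|y\|\}\bigr).\tag{2.2}$$
*If $n\delta\le1$, $y_1,\dots,y_n\in\mathbb B_X$, and the $g_i$ are independent signs or independent standard Gaussian variables, then*
$$\mathbb E\Bigl\|\sum g_iy_i\Bigr\|^2\lesssim Ln.\tag{2.3}$$

*Proof.* Let $x,y\in S_X$ with $\|x-y\|\le1$. Normalizing the segment $[x,y]$ gives a path on $S_X$ of length at most $4\|x-y\|$. Hence $\|\sigma(x)-\sigma(y)\|\le L(4\|x-y\|+\delta)$. This is trivially true also when $\|x-y\|>1$, and homogeneity gives (2.2).

For $Y=\sum g_iy_i$, independence and (2.2) yield
$$(1-\varepsilon)\mathbb E\|Y\|^2\le\sum_i\mathbb E\langle\sigma(Y)-\sigma(Y-g_iy_i),g_iy_i\rangle\le9Ln(1+n\delta).\qquad\square$$

## 3. *Selections below the critical modulus*

**Theorem 3.1.** *In the setting of Lemma 2.1, suppose that $X$ is not superreflexive and that $\delta\le1/4$. Then $L\gtrsim\sqrt{\log(1/\delta)}$.*

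*Proof.* Put $n=\lfloor\delta^{-1/2}\rfloor$ and $m=n^2$, so that $\delta\le1/m$. Take vectors as in (2.1). For $P=\{p_1<\dots<p_{2m}\}$ let
$$z(P)=\frac1m\Bigl(\sum_{l\le m}x_{p_l}-\sum_{l>m}x_{p_l}\Bigr).$$
Then $1/2\le\|z(P)\|\le2$. Take $N$ large, apply the finite Ramsey theorem to sets of $2m+1$ indices, and relabel. We obtain $5m$ indices and numbers $\varphi_0,\dots,\varphi_{2m}$ such that
$$|\langle\sigma(z(P)),x_s\rangle-\varphi_l|\le m^{-2}\tag{3.1}$$
whenever $s\notin P$ and exactly $l$ elements of $P$ precede $s$.

Let $P=\{2,4,\dots,4m\}$. Replace $2l$ by $2l+1$ or by $2l-1$ and use (2.2). This shows that both $\varphi_{l-1}$ and $\varphi_l$ are within $O(L/m)$ of $\langle\sigma(z(P)),x_{2l}\rangle$. Since $\langle\sigma(z(P)),z(P)\rangle\ge(1-\varepsilon)/4$, we get
$$|\varphi_l-\varphi_{l-1}|\lesssim L/m,\qquad1\lesssim\max_l\varphi_l-\min_l\varphi_l+L/m.\tag{3.2}$$

Fix an integer $a$ in $[0,m-n]$ or in $[m,2m-n]$. Choose $a$ fixed indices, followed by indices
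$$q_1<s_1<q_2<s_2<\dots<q_n<s_n<q_1'<\dots<q_n',$$
followed by $2m-a-n$ further fixed indices. For independent signs $\xi_j$, let $P$ consist of the fixed indices together with $q_j$ if $\xi_j=1$ and $q_j'$ otherwise. The variable indices have ranks $a+1,\dots,a+n$, so they all carry the same sign in $z=z(P)$. Thus
$$z=\mathbb Ez\pm\frac1{2m}\sum_j\xi_j(x_{q_j}-x_{q_j'}),$$
and $\mathbb E\|z-\mathbb Ez\|^2\lesssim Ln/m^2$ by (2.3).

Put $Y=\sum_{i,j}H_{ij}\xi_jx_{s_i}$. Rademacher averages are dominated by Gaussian ones, and $HH^{\mathsf T}\le\pi^2I$. Therefore $\mathbb E\|Y\|^2\lesssim\mathbb E\|\sum g_ix_{s_i}\|^2\lesssim Ln$, with Gaussian $g_i$. As $\mathbb EY=0$, inequality (2.2) gives
$$|\mathbb E\langle\sigma(z),Y\rangle|=|\mathbb E\langle\sigma(z)-\sigma(\mathbb Ez),Y\rangle|\lesssim L^2n/m.$$

Let $N_i=\#\{j\le i:\xi_j=1\}$. The expectation $\mathbb E[\xi_j\varphi_{a+N_i}]$ vanishes for $j>i$. For $j\le i$ it equals $\frac12\mathbb E[\varphi_{a+N_{i-1}+1}-\varphi_{a+N_{i-1}}]$. With $b_i=\sum_{j<i}1/(i-j)$, it follows from (3.1) that
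$$\Bigl|\sum_{i=1}^nb_i\,\mathbb E[\varphi_{a+N_{i-1}+1}-\varphi_{a+N_{i-1}}]\Bigr|\lesssim L^2n/m.$$
Sum over $a_0\le a<a_1$, where $a_0$ and $a_1$ lie in the same one of the two ranges. The sum telescopes, and $\sum b_i\asymp n\log n$. Using the first part of (3.2) to remove the shifts $N_{i-1}$, we find
$$|\varphi_{a_1}-\varphi_{a_0}|\lesssim\frac{L^2}{\log n}+\frac Ln.$$
The two ranges omit at most $2n$ indices, so the same bound holds for $\max\varphi_l-\min\varphi_l$. Since $L\ge1$, the second part of (3.2) gives $L^2\gtrsim\log n$. $\square$

This proves (a)$\Rightarrow$(b) in Theorem 1.1. The result also covers other convex functions and the enlargement by a ball used in [**9**].

**Corollary 3.1.** *Let $\omega$ satisfy* (a). *Let $f:X\to\mathbb R$ be convex and Lipschitz, with $f\ge f(0)+a$ on $S_X$, and let $\varepsilon,\gamma\ge0$ with $\varepsilon+\gamma<a$. If $\partial_\varepsilon f+\gamma\mathbb B_{X^*}$ has a selection on $S_X$ with modulus $O(\omega)$, then $X$ is superreflexive.*

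*Proof.* The selection is bounded and satisfies $\langle\sigma(x),x\rangle\ge a-\varepsilon-\gamma$. A positive multiple of it is an $\omega$-selection. $\square$

## 4. *A nonreflexive space of paths*

Here and in Section 5, intervals are closed subintervals of $[0,1]$. We write $\operatorname{osc}_I$ and $\operatorname{Var}_I$ for oscillation and variation on $I$.

**Definition 4.1.** Let $k$ be continuous and piecewise affine. An *approximating system* for $k$ on $I$ is a sequence $(k_i)_{i\in\mathbb Z}$ of absolutely continuous functions with $\sup_I|k-k_i|\le2^i$. Its *length measure* is
$$d\nu=\Bigl(\sum_i4^ik_i'(t)^2\Bigr)^{1/2}dt.$$
Let $F_I(k)$ be the infimum of $\nu(I)$ over all systems, and put
$$\|k\|_I=\inf\{\lambda>0:F_I(k/\lambda)\le1\}.$$

The functional $F_I$ is convex and even, and $F_I(2k)=4F_I(k)$. Taking $k_i=k$ when $2^i<\operatorname{osc}_Ik$, and $k_i$ constant otherwise, gives $F_I(k)\lesssim(\operatorname{Var}_Ik)^2$. Considering a single index with $2^i\in(\frac18\operatorname{osc}_Ik,\frac14\operatorname{osc}_Ik]$ gives $F_I(k)\gtrsim(\operatorname{osc}_Ik)^2$. Hence $\|\cdot\|_I$ is a seminorm, increasing in $I$, with $\|k\|_I^2\asymp F_I(k)$ and
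$$\operatorname{osc}_Ik\lesssim\|k\|_I\lesssim\operatorname{Var}_Ik.\tag{4.1}$$
Extending functions and systems by constants, and using the triangle inequality, we get
$$\|k\|_{I\cup I'}\le\|k\|_I+\|k\|_{I'}\qquad\text{if }I\cap I'\ne\emptyset.\tag{4.2}$$
In particular, $\|k\|_{[s,t]}$ is continuous in $(s,t)$. A nearly optimal system on an interval $A$ satisfies
$$\nu(A)\lesssim\|k\|_A^2,\qquad\|k\|_I^2\lesssim\nu(I)\quad\text{for }I\subset A.\tag{4.3}$$

Let $\mathcal P$ be the space of continuous piecewise affine functions vanishing at $0$, and let $X$ be its completion under $\|\cdot\|=\|\cdot\|_{[0,1]}$. By (4.1), $X$ is separable and the point evaluations are uniformly bounded. Take $t_1<t_2<\cdots$, and let $x_n$ rise affinely from $0$ to $1$ on $[t_n,t_{n+1}]$ and be constant on either side. The sequence $(x_n)$ is bounded, and the two iterated limits of $x_n(t_m)$ are $0$ and $1$. So $X$ is not reflexive.

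Fix $u\in\mathcal P$ and write
$$r(I)=\operatorname{osc}_Iu,\qquad d(I)=\|u\|_I.$$
We add a subscript when another function replaces $u$.

We shall use the following covers. Given an interval $A$ and $n\in\mathbb Z$, let $\tau_0$ be the left endpoint of $A$. Let $\tau_l$ be the first point of $A$ after $\tau_{l-1}$ with $d([\tau_{l-1},\tau_l])=2^n$, as long as there is one. To each $\tau_l$ associate the interval
$$B=\{t\in A:d([t\wedge\tau_l,t\vee\tau_l])\le3\cdot2^n\},$$
with *centre* $\tau_l$ and *label* $\rho_B=2^n$. Put
$$Q_B=\{[s,t]\subset A:\tau_{l-1}\le s<\tau_l,\ 2^n<d([s,t])\le2^{n+1}\},$$
with $Q_B=\emptyset$ for $l=0$. Let $\mathcal B(A)$ be the indexed family of all these intervals, for all $n$, and let $\mathcal B=\mathcal B([0,1])$. From (4.2) and (4.3) we have the following properties.

(B1) We have $d(B)\le6\rho_B$, and each point lies in at most $C_0$ members with a given label, where $C_0$ is absolute.

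(B2) Each $I\subset A$ with $d(I)\le2^n$ lies in a member with label $2^n$.

(B3) The sets $Q_B$ partition $\{I\subset A:d(I)>0\}$. Each $I\in Q_B$ lies in $B$ and contains its centre. Every $A'\subset A$ which meets such an $I$ and has $d(A')\le\rho_B$ also lies in $B$.

A countable family of subintervals of $A$, with labels in $2^{\mathbb Z}$, is called *regular in $A$* if it satisfies (B1). For its members put
$$r_B=r(B),\qquad e_B=r_B/\rho_B\lesssim1.$$
Members with $r_B=0$ contribute nothing below and are ignored. For an integer $J\ge1$ put
$$Z_B^J(k)=e_B^2\operatorname{osc}_Bk\,\min\{\operatorname{osc}_Bk,\,2^Jr_B\}.$$

**Lemma 4.1.** *If a regular family in $A$ satisfies $\sum_{B\ni t}e_B^4\le M^2$ for all $t$, then*
$$\sum_BZ_B^J(k)\lesssim\sum_Be_B^4\rho_B^2+M\sqrt J\,\|k\|_A^2.$$

*Proof.* The terms with $\operatorname{osc}_Bk\le r_B$ are bounded by the first sum. For each remaining $B$, let $i(B)$ be the largest integer $i$ with $2^{i+2}\le\min\{\operatorname{osc}_Bk,2^Jr_B\}$. For a system as in (4.3) we have $\operatorname{osc}_Bk\le2\operatorname{Var}_Bk_{i(B)}$. So the remaining terms have sum at most a constant times
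$$\int_A\sum_ia_i(t)2^i|k_i'(t)|\,dt\le\int_A\Bigl(\sum_ia_i^2\Bigr)^{1/2}d\nu,\qquad a_i(t)=\sum_{B\ni t,\ i(B)=i}e_B^2.$$
For fixed $i$, the numbers $r_B$ in the last sum lie in $O(J)$ dyadic ranges. Within one range, the terms $e_B^2=r_B^2/\rho_B^2$ decrease geometrically with the label, and each label has bounded multiplicity. The square of their sum is therefore at most a constant times the sum of their squares. By Cauchy–Schwarz, $\sum_ia_i^2\lesssim JM^2$. $\square$

**Lemma 4.2.** *Every regular family in $A$ satisfies $\sum_Be_B^4\rho_B^2\lesssim d(A)^2$.*

*Proof.* We may assume that the family is finite. Let $K$ be the least constant such that
$$\Sigma(A'):=\sum_{B\subset A'}e_B^4\rho_B^2\le Kd(A')^2\qquad\text{for all intervals }A'.$$
Fix $A'$ and consider only members contained in it. Let $T_B$ be the sum of $e_{B'}^4$ over the members $B'$ that meet $B$ and have $\rho_{B'}\ge\rho_B$. For fixed $B'$, the corresponding intervals $B$ lie in one interval with $d\le18\rho_{B'}$. Hence
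$$\sum_Be_B^4\rho_B^2T_B\le324K\,\Sigma(A').$$
So the members with $T_B\le648K$ carry at least half of $\Sigma(A')$. They satisfy the hypothesis of Lemma 4.1 with $M^2=648K$, as one sees by considering a member of least label containing $t$.

Apply that lemma with $J=1$ and $k=\lambda u$, where $\lambda$ is a large absolute constant. Since $Z_B^1(\lambda u)=2\lambda e_B^4\rho_B^2$, the first term on the right is absorbed. We get $\Sigma(A')\lesssim\sqrt K\,d(A')^2$. Thus $K\lesssim\sqrt K$. $\square$

The pointwise hypothesis of Lemma 4.1 will be enforced by a damping factor. Define
$$W(I)=\sum_{n\in\mathbb Z}\ \sup_{A'\supset I}\Bigl(\frac{2^nr(A')}{(2^n+d(A'))^2}\Bigr)^4,\qquad E(I)=\exp(-W(I)).\tag{4.4}$$
The function $E$ is increasing in $I$. By (B2), each $A'$ lies in some $B\in\mathcal B$ with $\rho_B\asymp2^n+d(A')$. The corresponding expression in (4.4) is then $\lesssim(2^n/\rho_B)^4e_B^4$. Summing over $n$ gives
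$$W(I)\lesssim\sum_{B\in\mathcal B,\ B\supset I}e_B^4.\tag{4.5}$$
Write $E_B=E(B)$ and
$$\delta_B(k)=\bigl(e_B^3\operatorname{osc}_Bk+e_B^4\|k\|_B\bigr)/\rho_B.$$

**Lemma 4.3.** *For a regular family in $A$, a finite measure $\nu$ and $k\in\mathcal P$:*

(a) $\sum_BE_Be_B^4\nu(B)\lesssim\nu(A)$;

(b) $\sum_BE_BZ_B^J(k)\lesssim d(A)^2+\sqrt J\,\|k\|_A^2$;

(c) $\sum_BE_B^2\rho_B^2\delta_B(k)\lesssim E(A)\,d(A)\|k\|_A$.

*Proof.* Among finitely many members containing $t$, let $B_0$ have least label. Testing (4.4) with $A'=B_0\cup B$ and $2^n=\rho_B$ shows that the sum of their numbers $e_B^4$ is $\lesssim W(B_0)$. Therefore
$$\sum_{B\ni t,\ W(B)\le\lambda}e_B^4\lesssim\lambda.$$
Integration against $e^{-\lambda}d\lambda$ gives (a). Together with Lemmas 4.1 and 4.2, it gives (b).

For (c), use $E_B^2\le E(A)E_B$ and normalize $k$ so that $\|k\|_A=d(A)$. We have
$$\rho_B^2\delta_B(k)\lesssim e_B^4\rho_B^2+Z_B^1(k)+e_B^4\|k\|_B^2.$$
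Now apply Lemma 4.2, (b), and (a) with (4.3). $\square$

Call a family of intervals *layered* if the numbers $r(I)$ lie in $2^{\mathbb Z}$ and members with equal $r(I)$ do not overlap. For each $j$, cut $A$ from the left into intervals with $r(I)=2^j$ and a remainder of smaller oscillation. The full intervals, for all $j$, form a layered family $\mathcal I(A)$.

**Lemma 4.4.** *Every layered family in $A$ satisfies $\sum_Ir(I)^4/d(I)^2\lesssim d(A)^2$. For $\mathcal I(A)$ the reverse estimate also holds.*

*Proof.* By (4.3), each $Q_B$ contains boundedly many members with a given oscillation. Its members therefore contribute $\lesssim r_B^4/\rho_B^2$, and Lemma 4.2 applies.

For the reverse estimate, take $\nu$ as in (4.3) for $u$. On each full interval of oscillation $2^j$, let $u_j$ interpolate the endpoint values of $u$ proportionally to $\nu$. On the remainder, let $u_j$ equal the value of $u$ at its left endpoint. Then $(u_j)$ is an approximating system, and Cauchy–Schwarz gives
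$$d(A)^2\lesssim\int_A\Bigl(\sum_j4^j\Bigl(\frac{du_j}{d\nu}\Bigr)^2\Bigr)^{1/2}d\nu\le\nu(A)^{1/2}\Bigl(\sum_{I\in\mathcal I(A)}\frac{r(I)^4}{\nu(I)}\Bigr)^{1/2}.$$
We conclude by (4.3). $\square$

## 5. *A selection with the critical modulus*

**Theorem 5.1.** *On the nonreflexive space $X$ of Section 4 there is a bounded mapping $\sigma:S_X\to X^*$ such that $\langle\sigma(x),x\rangle\gtrsim1$ and*
$$\|\sigma(x)-\sigma(y)\|\lesssim\|x-y\|\sqrt{\log(4/\|x-y\|)}.$$

The functional $\sigma(u)$ will be a weighted average of increments. The endpoints of a large increment are sampled from the smaller oscillations of $u$ inside it. This produces the summable factor $e_B^4$ in the critical term (5.9) below.

Identify the interval $[s,t]$ with the point $(s,t)$. Let $p_u(s,t)=|u'(s)|$ if $u(s)$ is the minimum or the maximum of $u$ on $[s,t]$, and let $p_u(s,t)=0$ otherwise. Define $q_u(s,t)$ in the same way at the endpoint $t$. We set $u'=0$ at breakpoints. Then $p_u$ is nonincreasing in $t$, $q_u$ is nondecreasing in $s$, and
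$$p_u=-\partial_s\,r([s,t]),\qquad q_u=\partial_t\,r([s,t])$$
almost everywhere in the variable of differentiation. Define measures on $\{s<t\}$ by
$$dm_u=p_uq_u\,ds\,dt,\qquad d\overline m_u=\frac{r(I)^2}{d(I)^2}\,dm_u.$$
For a measure $\mu$ on intervals, write $\mu[A]=\mu\{I:I\subset A\}$.

**Lemma 5.1.** *For all $v\in\mathcal P$ and $B\in\mathcal B(A)$, we have $m_v(Q_B)\le r_v(B)^2$. Moreover, $\overline m_u[A]\asymp d(A)^2$.*

*Proof.* If $\tau$ is the centre of $B$, then $p_v(s,t)q_v(s,t)\le p_v(s,\tau)q_v(\tau,t)$ on $Q_B$. Integration gives the first claim. With Lemma 4.2, it gives $\overline m_u[A]\lesssim d(A)^2$.

Let $I\in\mathcal I(A)$. Take a level $a$ in the lowest quarter of $u(I)$ and a level $b$ in the highest quarter. Some subinterval of $I$ has endpoint values $a,b$ and satisfies $a\le u\le b$. At such an interval, the Jacobian of $(s,t)\mapsto(u(s),u(t))$ has absolute value $p_uq_u$. By the area formula,
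$$m_u\{I'\subset I:r(I')>r(I)/2\}\gtrsim r(I)^2.$$
These sets are disjoint for different $I$, and on each of them $r(I')/d(I')\ge r(I)/(2d(I))$. Lemma 4.4 gives the lower bound. $\square$

Next we estimate the dependence of $m_u$ on $u$.

**Lemma 5.2.** *Let $h,k\in\mathcal P$ have approximating systems on $[0,1]$, and let $\nu$ be the sum of their length measures. Let $v=u+\theta h$ with $\theta>0$, and let $B\in\mathcal B(A)$ satisfy $r_v(B)\le2r_B$. Suppose that a Borel function $f(s,t)$ vanishes off $Q_B$, and that its supremum norm and its variation in each variable are at most $1$. Let $g=\Theta\circ k_{j-J}$, where $\Theta$ is $1$-Lipschitz and $|\Theta|\le2^{j+J}$. Then*
$$\Bigl|\int f(s,t)g(t)\,d(m_v-m_u)\Bigr|\lesssim\theta r_B\Bigl(\operatorname{osc}_Bh\,\sup_B|g|+\sqrt J\,\nu(B)\Bigr).$$

*Proof.* For continuous $y$ and continuous nondecreasing $\phi$, the function
$$t\mapsto\max_{[s,t]}(y+\phi)-\max_{[s,t]}y$$
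lies between $\phi(s)$ and $\phi(t)$. It is nondecreasing, since it equals $\phi(t)$ whenever $y$ attains its running maximum at $t$. Apply this to the Jordan decomposition of an absolutely continuous $\phi$, and argue likewise for minima. We find that
$$t\mapsto\operatorname{osc}_{[s,t]}(u+\phi)-\operatorname{osc}_{[s,t]}u\quad\text{has variation at most }2\operatorname{Var}\phi.\tag{5.1}$$

Write $p_vq_v-p_uq_u=p_v(q_v-q_u)+q_u(p_v-p_u)$, and let $\tau$ be the centre of $B$. Consider the first term, with $s\le\tau$ fixed in $B$. Then $q_v-q_u=\Delta'$, where $\Delta(t)=r_v([s,t])-r_u([s,t])$, and $|\Delta|\le\theta\operatorname{osc}_Bh$ for $t\in B$. For $t\ge\tau$ we can write $f(s,t)p_v(s,t)=p_v(s,\tau)a(t)$, where $a$ has supremum norm and variation $\lesssim1$. Integration by parts gives
$$\Bigl|\int a\,g(\tau)\,d\Delta\Bigr|\lesssim\theta\operatorname{osc}_Bh\,\sup_B|g|.$$

Decompose $g-g(\tau)=\sum_{i=j-J}^{j+J}g_i$. Here $g_i$ is $\Theta(k_i)-\Theta(k_{i+1})$ for $i<j+J$, and $\Theta(k_i)$ for $i=j+J$, in each case minus its value at $\tau$. Thus
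$$\sup_B|g_i|\lesssim\min\{2^i,\operatorname{Var}_Bg_i\}.$$
By (5.1) with $\phi=\theta h_i$, the function $\Delta$ is the sum of a function of variation at most $2\theta\operatorname{Var}_Bh_i$ and a function bounded by $2^{i+1}\theta$. Estimate the first part directly and the second by parts. This gives
$$\Bigl|\int a\,g_i\,d\Delta\Bigr|\lesssim\theta2^i(\operatorname{Var}_Bh_i+\operatorname{Var}_Bg_i).$$
By Cauchy–Schwarz, the sum over $i$ is
$$\lesssim\theta\sum_{|i-j|\le J}2^i(\operatorname{Var}_Bh_i+\operatorname{Var}_Bk_i)\lesssim\theta\sqrt J\,\nu(B).$$
Finally, $\int p_v(s,\tau)\,ds\le2r_B$.

For the second term, fix $t$ and integrate by parts in $s$. The factor $g(t)$ is then constant, so we obtain the bound $\theta r_B\operatorname{osc}_Bh\sup_B|g|$ up to a constant. $\square$

We now define the selection. For $\eta\ge0$ put
$$w_u(I)=E(I)^2\,\frac{(r(I)-\eta)_+^2}{d(I)^2},\qquad d\mu_u=w_u\,dm_u,$$
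with $w_u(I)=0$ if $r(I)=0$. Lemma 5.1 gives
$$\mu_u[A]\lesssim E(A)^2d(A)^2.\tag{5.2}$$
Let $t_I$ be the right endpoint of $I$, let $I\vee I'$ be the smallest interval containing $I$ and $I'$, and put
$$\psi_u(I,I')=\bigl(\min_Iu-\max_{I'}u\bigr)_+.$$
Define
$$\langle\sigma_\eta(u),k\rangle=\iint\frac{\psi_u(I,I')^3}{d(I\vee I')^6}\bigl(k(t_I)-k(t_{I'})\bigr)\,d\mu_u(I)\,d\mu_u(I').\tag{5.3}$$

**Proposition 5.1.** *We have $\|\sigma_\eta(u)\|\lesssim\|u\|$. If $\|u\|=1$, then $\lim_{\eta\downarrow0}\langle\sigma_\eta(u),u\rangle\gtrsim1$.*

*Proof.* Split (5.3) according to the member $B\in\mathcal B$ with $I\vee I'\in Q_B$. By (5.2) and Lemma 4.3(c),
$$|\langle\sigma_\eta(u),k\rangle|\lesssim\sum_BE_B^2\rho_Be_B^3\operatorname{osc}_Bk\lesssim\|u\|\,\|k\|.$$

For $k=u$, the integrand in (5.3) is at least $\psi_u^4/d(I\vee I')^6$. By monotone convergence we may take $\eta=0$. Let $T(I)$ be the sum of $e_B^4$ over the $B\in\mathcal B$ which meet $I$ and have $\rho_B>d(I)$. The other members meeting $I$ lie in one interval with $d\le13d(I)$. So (4.5) and Lemmas 4.2 and 5.1 give
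$$\int_{I'\subset I}W(I')\,d\overline m_u(I')\lesssim\sum_{B\cap I\ne\emptyset}e_B^4\min\{\rho_B^2,d(I)^2\}\lesssim d(I)^2(1+T(I)).$$
By Jensen's inequality and Lemma 5.1,
$$\mu_u[I]\gtrsim d(I)^2\exp(-CT(I)).\tag{5.4}$$

The intervals $I$ which meet a given $B$ and have $d(I)<\rho_B$ lie in one interval with $d\le8\rho_B$. Hence, by Lemmas 4.4 and 4.2, every layered family satisfies
$$\sum_I\frac{r(I)^4}{d(I)^2}(1+T(I))\lesssim1+\sum_Be_B^4\rho_B^2\lesssim1.\tag{5.5}$$

For $I\in\mathcal I([0,1])$ put $a_I=r(I)^4/d(I)^2$, so that $\sum a_I\asymp1$. Choose subintervals $I_+$ and $I_-$ of $I$ whose images under $u$ are the highest and the lowest quarter of $u(I)$. Both resulting families are layered. By (5.5),
$$\sum_Ia_I\,\frac{d(I)^2}{d(I_\pm)^2}\,(1+T(I_\pm))\lesssim1.$$
So at least half of $\sum a_I$ is carried by intervals for which $d(I_\pm)\gtrsim d(I)$ and $T(I_\pm)\lesssim1$ for both signs. For these intervals, $\mu_u[I_\pm]\gtrsim d(I)^2$ by (5.4).

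A pair formed by a subinterval of $I_+$ and a subinterval of $I_-$ has $r(I)/2\le\psi_u\le r(I)$. Such pairs therefore contribute $\gtrsim a_I$ to $\langle\sigma_0(u),u\rangle$. Each pair is counted for at most two intervals $I$, and the claim follows. $\square$

**Proposition 5.2.** *If $\eta>0$, $J\ge1$ is an integer, and $u_0,u_1\in\mathcal P$ have norm at most $1$, then*
$$\|\sigma_\eta(u_1)-\sigma_\eta(u_0)\|\lesssim\sqrt J\,\bigl(\|u_1-u_0\|+2^{-J}\bigr).$$

*Proof.* Let $h=(u_1-u_0)/\|u_1-u_0\|$, and let $k\in\mathcal P$ with $\|k\|\le1$. Fix approximating systems for $h$ and $k$ such that the sum $\nu$ of their length measures has mass $\lesssim1$.

*Step 1: truncation.* Write $x^3=\sum_j\chi_j(x)$ for $x\ge0$, where $\chi_j\ge0$ is supported in $[2^{j-1},2^{j+1}]$ and has Lipschitz constant $\lesssim4^j$. Let $\Theta_j$ be the projection of $\mathbb R$ onto $[-2^{j+J},2^{j+J}]$. Put
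$$G_j(I,I')=\Theta_j\bigl(k_{j-J}(t_I)-k_{j-J}(t_{I'})\bigr),\qquad K_{u,j}(I,I')=\frac{\chi_j(\psi_u(I,I'))}{d_u(I\vee I')^6},$$
$$\Psi(u)=\sum_j\iint K_{u,j}\,G_j\,d\mu_u\,d\mu_u.$$
If $I\vee I'\in Q_B$, then only indices with $2^j\le2r_B$ occur, and
$$|k(t_I)-k(t_{I'})-G_j|\le2^{j-J+1}+\operatorname{osc}_Bk\cdot\mathbf 1_{\{\operatorname{osc}_Bk>2^{j+J}\}}.$$
Multiply by $8^j\rho_B^{-6}$, use (5.2), and sum. For $\|u\|\le1$, Lemmas 4.2 and 4.3(b) give
$$|\langle\sigma_\eta(u),k\rangle-\Psi(u)|\lesssim2^{-J}\sum_BE_B\bigl(e_B^4\rho_B^2+Z_B^J(k)\bigr)\lesssim2^{-J}\sqrt J.$$
By subdividing the segment $[u_0,u_1]$, it remains to prove that
$$|\Psi(v)-\Psi(u)|\lesssim\theta\sqrt J\tag{5.6}$$
when $u$ and $v=u+\theta h$ lie on this segment and $0<\theta\le\theta_0(\eta)$.

*Step 2: localization.* Covers and quantities without a subscript $v$ refer to $u$. On the intervals with $r(I)\ge\eta/2$, the function $W$ is bounded in terms of $\eta$. So we can choose $\theta_0$ such that, on these intervals,
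$$\tfrac12\le r_v/r\le2,\qquad\tfrac12\le d_v/d\le2,\qquad|W_v-W|\le1,$$
while $w_u$ and $w_v$ vanish on all other intervals. In particular, $\mu_v$ also satisfies the bound (5.2).

Fix $B\in\mathcal B$ with $r_B\ge\eta/2$, and consider the pairs with $I\vee I'\in Q_B$. Only indices with $2^j\le4r_B$ occur. For these indices and all $I,I'\subset B$,
$$|G_j|\lesssim\kappa_B:=r_B+\min\{\operatorname{osc}_Bk,2^Jr_B\}.$$
We pass from $v$ to $u$ first in the kernel and then in each of the two measures, using
$$\mu_v-\mu_u=(w_v-w_u)m_v+w_u(m_v-m_u).$$
The two measures are treated alike, so we discuss the variable $I$. Integration in $I'$ then contributes a factor $\lesssim E_B^2\rho_B^2$.

*Step 3: the kernel.* We have
$$|K_{v,j}-K_{u,j}|\lesssim\theta\bigl(4^j\rho_B^{-6}\operatorname{osc}_Bh+8^j\rho_B^{-7}\|h\|_B\bigr).$$
After integration and summation over $j$, the contribution of $B$ is
$$\lesssim\theta E_B\bigl(e_B^2\operatorname{osc}_Bh+e_B^3\|h\|_B\bigr)\kappa_B.\tag{5.7}$$

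*Step 4: the weight.* Let $A'\supset I$ lie in a labelled interval $B'$ with $\rho_{B'}\asymp2^n+d(A')$. By the mean value theorem, the corresponding expression in (4.4) changes by $\lesssim\theta(2^n/\rho_{B'})^4\delta_{B'}(h)$.

If $A'\subset B$, choose $B'$ in $\mathcal B(B)$. Otherwise $d(A')>\rho_B$ by (B3), so $d(A'\cup B)\le7d(A')$, and we can choose a member of $\mathcal B$ containing $A'\cup B$. Summing over $n$, we get
$$|W_v(I)-W(I)|\lesssim\theta\sum_{B'\in\mathcal B(B),\ B'\supset I}\delta_{B'}(h)+\theta R_B,\qquad R_B=\sum_{B''\in\mathcal B,\ B''\supset B}\delta_{B''}(h).$$
For $I\in Q_{B'}$ with $B'\in\mathcal B(B)$, we also have
$$|w_v-w_u|\lesssim\theta E_{B'}^2\Bigl(\frac{r_{B'}\operatorname{osc}_{B'}h}{\rho_{B'}^2}+\frac{r_{B'}^2\|h\|_{B'}}{\rho_{B'}^3}\Bigr)+w_v|W_v-W|.$$
Integrate over the intervals $I$ under consideration. Lemma 5.1, (5.2) and Lemma 4.3(c) give
$$\int|w_v-w_u|\,dm_v\lesssim\theta\sum_{B'\in\mathcal B(B)}E_{B'}^2\rho_{B'}^2\delta_{B'}(h)+\theta\rho_B^2R_B\lesssim\theta\bigl(\rho_B\|h\|_B+\rho_B^2R_B\bigr).$$
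The contribution of $B$ is therefore
$$\lesssim\theta E_Be_B^3\|h\|_B\,\kappa_B+\theta E_B^2\rho_Be_B^3\kappa_BR_B.\tag{5.8}$$

*Step 5: the measure.* Fix $I'\subset B$, $j$ and $B'\in\mathcal B(B)$. Consider
$$f(I)=\mathbf 1_{Q_{B'}}(I)\,\mathbf 1_{Q_B}(I\vee I')\,K_{u,j}(I,I')\,w_u(I).$$
When one endpoint of $I$ is fixed, the indicators restrict the other to a connected set. Each of $\psi_u(I,I')$, $d(I\vee I')$, $E(I)$, $r(I)$ and $d(I)$ is monotone in that endpoint. So the supremum of $f$ and its variation in each variable are $\lesssim8^j\rho_B^{-6}E_{B'}^2e_{B'}^2$. Lemma 5.2 gives
$$\Bigl|\int fG_j\,d(m_v-m_u)\Bigr|\lesssim\theta\,8^j\rho_B^{-6}E_{B'}^2e_{B'}^2r_{B'}\bigl(\kappa_B\operatorname{osc}_{B'}h+\sqrt J\,\nu(B')\bigr).$$
We sum the first term over $B'$ by Lemma 4.3(c). For the second, we use
$$\sum_{B'\in\mathcal B(B),\ B'\ni t}e_{B'}^2r_{B'}\lesssim\sum_n\min\{2^n,4^{-n}r_B^3\}\lesssim r_B.$$
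After integration in $I'$ and summation over $j$, the contribution of $B$ is
$$\lesssim\theta E_B\bigl(e_B^3\|h\|_B\,\kappa_B+\sqrt J\,e_B^4\nu(B)\bigr).\tag{5.9}$$

*Step 6: summation.* For $0\le x\le2^{J+1}r_B$, we have
$$e_B^2\,x\operatorname{osc}_Bh\lesssim Z_B^J(h)+e_B^2x^2,\tag{5.10}$$
as one sees by comparing $\operatorname{osc}_Bh$ with $2^Jr_B$. Also,
$$e_B^2\kappa_B^2\lesssim e_B^4\rho_B^2+Z_B^J(k),\qquad e_B^3\|h\|_B\,\kappa_B\lesssim e_B^4\nu(B)+e_B^2\kappa_B^2.$$
By Lemmas 4.2 and 4.3, the terms of (5.7)–(5.9) not involving $R_B$ thus have sum $\lesssim\theta\sqrt J$.

For the remaining term, put $\kappa_B^*=\rho_B+\min\{\|k\|_B,2^J\rho_B\}$. Lemmas 4.2 and 4.3(c), applied to the members of $\mathcal B$ contained in $B''$, give
$$\sum_{B\subset B''}E_B^2\rho_Be_B^3\kappa_B\lesssim E_{B''}\rho_{B''}\kappa_{B''}^*.$$
Interchange the order of summation, and apply (5.10) with $x=e_B\kappa_B^*$. We obtain
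$$\begin{aligned}\sum_BE_B^2\rho_Be_B^3\kappa_BR_B&\lesssim\sum_BE_B\bigl(e_B^3\operatorname{osc}_Bh+e_B^4\|h\|_B\bigr)\kappa_B^*\\&\lesssim\sum_BE_B\bigl(Z_B^J(h)+e_B^4\rho_B^2+e_B^4\nu(B)\bigr)\lesssim\sqrt J.\end{aligned}$$
This proves (5.6). $\square$

*Proof of Theorem 5.1.* For $u\in\mathcal P\cap S_X$, let $\sigma(u)$ be the weak\* limit of $\sigma_{1/n}(u)$ along a fixed free ultrafilter. The estimates of Propositions 5.1 and 5.2 pass to the limit. The choice $J=\lceil\log_2(4/\|u_1-u_0\|)\rceil$ gives the required modulus. Finally, extend $\sigma$ to $S_X$ by uniform continuity. $\square$

*Proof of Theorem 1.1.* Theorem 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. If (a) fails, then monotonicity of $\omega$ gives $c>0$ with $\omega(t)\ge ct\sqrt{\log(4/t)}$ on $(0,2]$. A positive multiple of the mapping in Theorem 5.1 is then an $\omega$-selection on a nonreflexive space. $\square$

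**Remark 5.1.** The construction gives (1.2) for one value $\varepsilon<1$, as Theorem 1.1 requires. We do not know whether the critical modulus can be attained on a nonreflexive space for arbitrarily small $\varepsilon$.

## 6. *Lipschitz selections without $\mathcal C^{1,\beta}$-regularity*

Pisier [**13**] showed that type need not determine the smoothness exponent of a superreflexive space. Theorem 1.2 is an analogous statement for Lipschitz selections.

*Proof of Theorem 1.2.* Choose $\gamma>0$ with $(1-\gamma/2)(1+\beta)>1$. Consider the real functions on the infinite binary tree which vanish at the root and have finitely many nonzero increments along edges. For $j\ge0$ and a vertex $s$ whose height $|s|$ is divisible by $2^j$, call
$$B=\{t\succeq s:|t|\le|s|+2^j\}$$
a *block* of order $j(B)=j$. Put $V_B(u)=\max_{t\in B}|u(t)-u(s)|$ and
$$\|u\|^2=\sum_B2^{-\gamma j(B)}V_B(u)^2,\qquad N_B(u)^2=\sum_{B'\subset B}2^{\gamma(j(B)-j(B'))/2}V_{B'}(u)^2.$$
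Let $Y$ be the completion. Each block lies in exactly one block of each larger order, so
$$\sum_B2^{-\gamma j(B)}N_B(u)^2=C_\gamma^2\|u\|^2\tag{6.1}$$
for a constant $C_\gamma$.

Fix $a\in(0,1)$ and $M>C_\gamma$, and choose an integer $m$ with $M2^{-\gamma m/4}\le a/10$. Let $B$ have root $s$ and order $j$. Suppose that $V_B(u)=1$ and $N_B(u)\le M$, and write $y_t=u(t)-u(s)$. If $j\le m$, put
$$\lambda_t=\operatorname{sign}(y_t)(|y_t|-1+a)_+\qquad(t\in B).$$
If $j>m$, use only the vertices $t\in B$ whose height is divisible by $2^{j-m}$, and put
$$\lambda_t=\operatorname{sign}(y_t)\min\Bigl\{(|y_t|-1+a)_+,\ \Bigl(\max_{t\preceq t'\in B}|u(t')-u(t)|-\frac a4\Bigr)_+\Bigr\}.$$

We claim that some $|\lambda_t|$ is at least $a/10$, and that the number of nonzero $\lambda_t$ is bounded in terms of $a$, $M$ and $m$. This is clear for $j\le m$. For $j>m$, every sub-block of order $j-m$ has $V\le a/10$. The path to a maximizer of $|y|$ therefore passes through one of our vertices with $1-3a/5\le|y_t|\le1-2a/5$, which proves the first claim. If $\lambda_t\ne0$, some sub-block of order $j-m$ above $t$ has $V\ge2^{-m}a/4$. The number of these sub-blocks is bounded because $N_B(u)\le M$. Distinct vertices of equal height give distinct sub-blocks, and there are $2^m+1$ heights. This proves the second claim.

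Consequently,
$$\langle\tau_B(u),k\rangle=\frac{\sum_t\lambda_t(k(t)-k(s))}{\sum_t|\lambda_t|}$$
satisfies $|\langle\tau_B(u),k\rangle|\le V_B(k)$ and $\langle\tau_B(u),u\rangle\ge1-a$. For two admissible functions $u,v$, it also satisfies
$$|\langle\tau_B(u)-\tau_B(v),k\rangle|\le CV_B(u-v)V_B(k),$$
with $C$ independent of $B$. For arbitrary $u$, define
$$\sigma(u)=\sum_B2^{-\gamma j(B)}\Bigl(V_B(u)-\frac{N_B(u)}M\Bigr)_+\tau_B\Bigl(\frac u{V_B(u)}\Bigr),$$
omitting the terms with zero coefficient. By Cauchy–Schwarz and (6.1),
$$\|\sigma(u)\|\le\|u\|,\qquad\langle\sigma(u),u\rangle\ge(1-a)(1-C_\gamma/M)\|u\|^2,$$
$$|\langle\sigma(u)-\sigma(v),k\rangle|\le C'\sum_B2^{-\gamma j(B)}N_B(u-v)V_B(k)\le C'C_\gamma\|u-v\|\,\|k\|.$$
Taking $a$ small and $M$ large gives a Lipschitz solution of (1.2) on $S_Y$ for any prescribed $\varepsilon>0$.

Finally, let $(t_l)$ be a uniformly random branch, and let $t_l'$ be the sibling of $t_l$. The functions $D_l=\mathbf 1_{\{t\succeq t_l\}}-\mathbf 1_{\{t\succeq t_l'\}}$ are martingale differences with $\|D_l\|^2=\sum_{j\ge0}2^{-\gamma j}$. Their sum for $1\le l\le n$ takes the value $n$ at $t_n$, so its norm is at least $n^{1-\gamma/2}$ when $n$ is a power of $2$. An equivalent norm with $\beta$-Hölder derivative on its sphere would give (see [**14**])
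$$\mathbb E\Bigl\|\sum_{l\le n}D_l\Bigr\|^{1+\beta}\le C''n.$$
This contradicts the choice of $\gamma$. $\square$
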